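# Solving Stochastic Dynamic Programs in Polynomial Time from Comparisons of Randomized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a policy search guided only by selection can solve a finite discounted stochastic dynamic programming problem efficiently. We give an algorithm that knows only the numbers of states and actions and learns only which of two randomized policies has the lower expected cost. If the data are rational and the comparisons are exact, it reaches an optimal deterministic policy in expected time polynomial in the encoding length of the problem. The discount factor is part of the input, and the initial distribution is arbitrary. We also show that, in this generality, both randomized policies and exponentially fine resolution of the costs are necessary.

**Key words:** Black-box complexity, Comparison oracle, Honey-bees optimization, Markov decision process, Stochastic dynamic programming

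## 1. Introduction

Evolutionary methods for stochastic dynamic programming (SDP) problems, or Markov decision processes, work directly on policies. They mutate and recombine policies and let selection decide which ones survive. Chang [4] adapted the Marriage in Honey-Bees Optimization (MBO) of Abbass [1] to this setting. The resulting Honey-Bees Policy Iteration (HBPI), like its relatives [5, 16], converges with probability one. However, the success probability per iteration supplied by the proof is exponentially small in the number of states, and the speed of convergence is left open in [4]. Behind that question lies a more basic one. An optimizer such as MBO sees one scalar cost per candidate, and selection by rank uses only the order of these costs. Is this enough information to solve an SDP problem in polynomial time?

Existing methods do not settle the matter. Linear programming needs the transition probabilities and the costs. Comparisons can identify improving changes of action, so pivoting methods are available. Their general running-time guarantees, however, are either polynomial in the horizon $1/(1-\gamma)$, where $\gamma$ is the discount factor [25], or subexponential in the problem size [17, 20]. Without a bound on the horizon, policy iteration can take exponentially many steps [10, 15, 27], and random improving changes can take superpolynomially many [11]. The usual global bounds for policy gradient methods also depend polynomially on the horizon [2]. Methods based on rankings or preferences have been shown to approach stationary points [23, 26]. Access through costs alone has also been studied for shortest paths [9] and, with noise, for finite-horizon problems [28].

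In this paper, we answer the question affirmatively with an algorithm called Honey-Bees Linkage Search (HBLS). Suppose that the problem has $n$ states, $k$ actions, and rational data of precision $L$, as defined in Section 2.1. For any $\ell\ge L$, generation $\ell$ of HBLS runs in polynomial time, makes

$$O\big(n^3k^3(\ell+\log(nk))\big)$$

exact comparisons of randomized policies, and produces an optimal deterministic policy with probability at least $1-2^{-\ell}$ (Theorem 3.1). The algorithm never observes a state, a transition, a numerical cost, or the discount factor. To our knowledge, no polynomial-time algorithm was known even when the scalar cost itself is observed.

HBLS is a new algorithm, and we claim no such bound for HBPI. Its queen is the best deterministic policy found so far. Its drones are small mutations of a random base policy, and comparisons among them reveal how pairs of genes interact. Each interaction is revealed only up to its direction, and exponentially many choices of directions can be consistent with all observations. We show that the genes can be merged into blocks so that at most two choices remain at each merger. The workers then find the best and the worst of all recombinations of these blocks by linear programming.

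The closest earlier work in technique concerns principal minors. Loewy [19] showed that they determine a matrix up to diagonal similarity and transposition, provided that it has no low-rank cut. Chatterjee et al. [7] described the ambiguity caused by cuts. Aravind et al. [3] recover a matrix, up to that ambiguity, from values of a determinantal polynomial, using a random shift and a decomposition along cuts. Our random base policy and our blocks play the same roles. Their result does not yield ours: we see only the order of a ratio of determinants, and the ambiguity can destroy the nonnegativity on which linear programming relies. We also borrow Gallai's method of forcing edge directions [12], Leontief's test for separability [18], and the ideas of detecting linkage by perturbation [14] and recombining along a linkage tree [24].

Section 2 develops the structure of the cost function. Section 3 presents HBLS, its convergence analysis, and the lower bounds. Section 4 concludes.

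## 2. The Cost as a Function of the Policy

### 2.1. PRELIMINARIES

An SDP problem consists of a set $X$ of $n$ states, an action set $A=\{1,\dots,k\}$ with $k\ge2$, transition probabilities $P(x,a)(y)$, costs $C(x,a)$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\delta$. Policies are stationary and may be randomized. Let $V^\pi(x)$ be the expected total discounted cost of $\pi$ from $x$, and put

$$J^\pi_\delta=\sum_{x\in X}\delta(x)V^\pi(x),\qquad J^*_\delta=\min_\pi J^\pi_\delta .$$

A deterministic policy attains the minimum [21]. A *comparison* takes two policies with rational action probabilities and returns the sign of the difference of their costs $J_\delta$.

The problem has *precision* $L\ge1$ if the numbers $\gamma P(x,a)(y)$, $C(x,a)$ and $\delta(x)$ have a common denominator $Q\le2^L$, and $|C(x,a)|\le2^L$. Every rational problem has precision at most its encoding length. Note that $1-\gamma\ge2^{-L}$.

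We encode policies by $m=n(k-1)$ *genes*, indexed by $E=X\times\{1,\dots,k-1\}$. A *genotype* is a point $p\in[0,1]^E$. At state $x$, the actions $j=1,\dots,k-1$ are offered in turn, and action $j$ is accepted with probability $p_{(x,j)}$. Action $k$ is taken if all are declined. Every policy arises in this way, and the vertices of the cube give the deterministic policies. Let $F(p)$ be the cost $J_\delta$ of the policy encoded by $p$.

We regard the genes as the states of an auxiliary chain. Accepting at $(x,j)$ costs $C(x,j)$ and leads to $(y,1)$ with weight $\gamma P(x,j)(y)$. Declining leads to $(x,j+1)$ with weight one and no cost if $j<k-1$, and has the effect of action $k$ if $j=k-1$. Let $R^1,c^1$ be the weight matrix and cost vector for accepting, and $R^0,c^0$ those for declining. Put

$$R(p)=R^0+\operatorname{diag}(p)(R^1-R^0),\qquad c(p)=c^0+\operatorname{diag}(p)(c^1-c^0).$$

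The row sums of $R(p)^{k-1}$ are at most $\gamma$. Hence $G=(I-R(p))^{-1}$ exists, is nonnegative, and has row sums at most $k/(1-\gamma)$. Let $\bar\delta$ put mass $\delta(x)$ on $(x,1)$, and define the following rational functions of $p$:

$$d^\top=\bar\delta^\top G,\quad v=Gc(p),\quad \Delta=c^1-c^0+(R^1-R^0)v,\quad M=(R^1-R^0)G .$$

Then $F=\bar\delta^\top v$, and $d\ge0$ on the cube. Write $\partial_g=\partial/\partial p_g$ and $F_g=\partial_gF$. Differentiating the inverse gives $\partial_gG_{ef}=G_{eg}M_{gf}$ and $\partial_gv_e=G_{eg}\Delta_g$. Therefore

$$F_g=d_g\Delta_g,\quad \partial_gd_f=d_gM_{gf},\quad \partial_g\Delta_e=M_{eg}\Delta_g,\quad \partial_gM_{ef}=M_{eg}M_{gf}. \tag{1}$$

LEMMA 2.1. *Suppose that the problem has precision $L$. On the cube, $F$, its first and second derivatives, and the entries of $d,\Delta,M$ are bounded in absolute value by $2^{O(L+\log k)}$. At a rational genotype whose coordinates have denominators $K_e$, they have bit length $O(mL+\sum_e\log K_e)$.*

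*Proof.* The first assertion follows from the bound on $G$ and (1). Multiplying row $e$ of $I-R(p)$ and of $c(p)$ by $QK_e$ makes it integral. The resulting matrix row has absolute sum at most $2QK_e$. The second assertion follows from Cramer's rule. □

### 2.2. INTERACTIONS BETWEEN GENES

Call a gene $e$ *live* if $F_e$ is not identically zero, and let $E_+$ be the set of live genes. The other genes do not affect the cost. For $e,f\in E_+$, define the *interaction*

$$N_{ef}=\frac{M_{ef}}{\Delta_e\,d_f}.$$

Substitution in (1) gives, for all $e,f,g\in E_+$,

$$\partial_gF_e=F_eF_g\,(N_{eg}+N_{ge}), \tag{2}$$

$$\frac{\partial_gN_{ef}}{F_g}+N_{ef}^2=(N_{eg}-N_{ef})(N_{gf}-N_{ef}). \tag{3}$$

A genotype $q\in(0,1)^E$ is *generic* if $F_e(q)\ne0$ for every live $e$, and any two of the functions $N_{ef}$, $e\neq f$, that agree at $q$ agree identically.

LEMMA 2.2. *If the coordinates of $q$ are independent and uniform on $\{1/K,\dots,(K-1)/K\}$, then $q$ is generic with probability at least $1-3m^5/(K-1)$.*

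*Proof.* Let $D=\det(I-R(p))$, which has no zero on the cube. Each of $Dd_e$, $D\Delta_e$ and $DM_{ef}$ is a polynomial of degree at most $m$. A nongeneric $q$ is a zero of one of at most $m^4$ nonzero polynomials of the forms

$$D^2F_e,\qquad D^3(M_{ef}\Delta_gd_h-M_{gh}\Delta_ed_f).$$

Each has degree at most $3m$, so the Schwartz–Zippel lemma [22] gives the bound. □

For the rest of Section 2, fix a generic $q$. Quantities without an argument are evaluated at $q$. Identical functions have identical derivatives, so (3) yields the following rule. If $e\ne f$, $e'\ne f'$ and $N_{ef}=N_{e'f'}=b$, then

$$(N_{eg}-b)(N_{gf}-b)=(N_{e'g}-b)(N_{gf'}-b)\quad\text{for every }g\in E_+. \tag{4}$$

The left side vanishes if $g\in\{e,f\}$, and the right side vanishes if $g\in\{e',f'\}$.

The *color* of an unordered pair $ef$ of distinct live genes is the set $\chi(ef)=\{N_{ef},N_{fe}\}$. The pair is *asymmetric* if its color has two elements, and *symmetric* otherwise.

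LEMMA 2.3. *Let $e,f,g$ be distinct live genes.*

*(a) If $ef$ is asymmetric and $eg,fg$ are symmetric, then $\chi(eg)=\chi(fg)$.*

*(b) If $\chi(ef)=\chi(gh)$ for some live $h\ne g$, then $\chi(ef)\subseteq\chi(eg)\cup\chi(fg)$.*

*Proof.* For (a), apply (4) to $N_{eg}=N_{ge}$ at the gene $f$. This gives $(N_{ef}-N_{fe})(N_{fg}-N_{eg})=0$.

For (b), the number $b=N_{ef}$ equals $N_{gh}$ or $N_{hg}$. Hence (4) at $g$ gives $(N_{eg}-b)(N_{gf}-b)=0$. The same argument applies to $N_{fe}$. □

### 2.3. MODULES

Let $S\subseteq E_+$. A nonempty $B\subseteq S$ is a *module* of $S$ if, for each $g\in S\setminus B$, the color $\chi(eg)$ is the same for all $e\in B$. A module of a module of $S$ is a module of $S$. All pairs joining two disjoint modules have the same color. The set $S$ is *prime* if $|S|\ge3$ and its only modules are $S$ and the singletons.

Two asymmetric pairs $ef$ and $eg$ are *linked* if $\chi(fg)$ differs from both $\chi(ef)$ and $\chi(eg)$. We shall see that comparisons determine the relative direction of linked pairs. The next theorem therefore leaves only two choices of directions on a prime set.

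THEOREM 2.1. *Any two asymmetric pairs of a prime set $S$ are joined by a chain of links within $S$.*

*Proof.* We first show that

$$ef\text{ asymmetric and }\chi(eg)\ne\chi(fg)\ \Longrightarrow\ ef\text{ is linked to }eg\text{ or to }fg. \tag{5}$$

If one of $eg,fg$ has the color of $ef$, then it is linked to $ef$. Otherwise the three colors are distinct. By Lemma 2.3(a), one of $eg,fg$ is then asymmetric, and it is linked to $ef$.

Let $\mathcal C$ be a connected component of the link relation on the asymmetric pairs of $S$. Its pairs form a connected graph on the genes they cover. If $g\in S$ is not covered, then (5) gives $\chi(eg)=\chi(fg)$ for every $ef\in\mathcal C$. The covered genes thus form a module, so every component covers $S$.

Suppose that there are two components $\mathcal C$ and $\mathcal C'$. Since both cover $S$, some triangle contains a pair from each. Its third pair lies in at most one of them, so we may assume that exactly one pair of the triangle lies in $\mathcal C$. Let $g$ be the gene opposite that pair. By (5), the other two pairs have the same color $\lambda$. This color has two elements, because one of those pairs is in $\mathcal C'$.

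Call a pair $ef\in\mathcal C$ *remote* if it avoids $g$, and both $ge$ and $gf$ lie outside $\mathcal C$ and have color $\lambda$. We have just found a remote pair. We claim that every pair $eh$ linked to a remote pair $ef$ is remote.

We have $h\ne g$ because $ge\notin\mathcal C$. If $gh\notin\mathcal C$, then (5) applied to $eh$ gives $\chi(gh)=\lambda$, as claimed. Suppose instead that $gh\in\mathcal C$. We apply (5) four times.

1. The asymmetric pair $ge$ is outside $\mathcal C$, whereas $gh,eh\in\mathcal C$. Hence $\chi(gh)=\chi(eh)$. Call this color $\mu$.
2. Since $ef$ and $eh$ are linked, $\chi(fh)\ne\mu=\chi(gh)$. Hence $gf$ is linked to $gh$ or to $fh$. The former is impossible because $gf\notin\mathcal C$. Thus $fh$ is asymmetric and outside $\mathcal C$.
3. We have $gh\in\mathcal C$ and $gf,fh\notin\mathcal C$. Hence $\chi(fh)=\chi(gf)=\lambda$, and so $\lambda\ne\mu$.
4. The asymmetric pair $fh$ is outside $\mathcal C$, whereas $ef,eh\in\mathcal C$. Hence $\chi(ef)=\mu$.

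Now $\chi(ef)=\chi(gh)$, so Lemma 2.3(b) gives $\mu\subseteq\lambda$. Both sets have two elements, contradicting $\lambda\ne\mu$. This proves the claim.

Consequently every pair in $\mathcal C$ is remote. Then $\mathcal C$ does not cover $g$, a contradiction. □

Disjoint nonempty sets $B_1,\dots,B_r\subseteq E_+$ are *coherent* if, for $i\ne j$, the interaction $N_{ef}$ has the same value $\bar N_{ij}$ for all $e\in B_i$ and $f\in B_j$. We put $\bar N_{ii}=0$. Singletons are always coherent. Modules need not be, because a color does not record direction.

LEMMA 2.4. *Let $B_1,\dots,B_r$ be disjoint modules of $E_+$. If a set $S$ consisting of one representative from each is prime, then the modules are coherent.*

*Proof.* The colors on $S$ do not depend on the choice of representatives. It suffices to show that replacing one representative $e$ by another gene $e'$ of its module changes no interaction with $S\setminus\{e\}$. Let

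$$Z=\{g\in S\setminus\{e\}:N_{eg}\ne N_{e'g}\}.$$

Since $\chi(eg)=\chi(e'g)$, every $g\in Z$ satisfies

$$N_{eg}=N_{ge'}\ne N_{ge}=N_{e'g}. \tag{6}$$

Every $h\in S\setminus(Z\cup\{e\})$ satisfies $N_{eh}=N_{e'h}$ and $N_{he}=N_{he'}$. Applying (4) to these two equalities at $g\in Z$, and using (6), gives $N_{gh}=N_{eh}$ and $N_{hg}=N_{he}$. Hence $Z\cup\{e\}$ is a module of $S$.

If $Z\ne\emptyset$, primality forces $Z=S\setminus\{e\}$. Apply (4) to the first equality in (6) at $e'$, and to the second at $e$. We obtain $N_{ee'}=N_{eg}$ and $N_{e'e}=N_{ge}$. Thus $\chi(eg)=\chi(ee')$ for all $g\in S\setminus\{e\}$. This makes $S\setminus\{e\}$ a module, contradicting primality. So $Z=\emptyset$. □

### 2.4. THE COST OF A RECOMBINATION

Put $\varphi(p)=F(p)-F(q)$. For a nonempty $B\subseteq E_+$, let $p^B$ agree with $p$ on $B$ and with $q$ elsewhere. As $p$ varies, $\varphi(p^B)$ fills an interval $[t_B^-,t_B^+]$ with $t_B^-<0<t_B^+$.

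Let $B_1,\dots,B_r$ be disjoint nonempty subsets of $E_+$ with union $U$, and let $p=p^U$. Write $t_i=\varphi(p^{B_i})$ and $T=\operatorname{diag}(t)$. The vector $t$ ranges over the whole box $\prod_i[t_{B_i}^-,t_{B_i}^+]$. Let $\mathbf 1$ denote the all-ones vector, and $\mathbf 1_e$ the unit vector of gene $e$.

LEMMA 2.5. *If $B_1,\dots,B_r$ are coherent, then $I-\bar N^\top T$ is nonsingular and*

$$\varphi(p)=t^\top s(t),\qquad\text{where } s(t)=(I-\bar N^\top T)^{-1}\mathbf 1. \tag{7}$$

*Moreover, $s(t)\ge0$.*

*Proof.* Let $z=p-q$. From the definitions,

$$(I-R(p))G=I-\operatorname{diag}(z)M,\qquad c(p)-(I-R(p))v=\operatorname{diag}(z)\Delta .$$

Multiply both identities on the left by $d(p)^\top$. The numbers $\rho_f=d_f(p)/d_f\ge0$ then satisfy

$$\rho_f=1+\sum_{e\in U}\rho_ez_eF_eN_{ef}\quad(f\in U),\qquad \varphi(p)=\sum_{e\in U}\rho_ez_eF_e. \tag{8}$$

We have $z_eF_eN_{ef}=z_ed_eM_{ef}/d_f$, and $z$ vanishes outside $U$. The linear system in (8) therefore has determinant $\det(I-\operatorname{diag}(z)M)\ne0$.

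Let $\rho^i\in\mathbb R^{B_i}$ solve the corresponding system for $p^{B_i}$. It is nonnegative and nonzero, and $\sum_{e\in B_i}\rho^i_ez_eF_e=t_i$. Suppose that $s=\kappa\mathbf 1+\bar N^\top Ts$ with $\kappa\in\{0,1\}$. Put $\hat\rho_f=s_i\rho^i_f$ for $f\in B_i$. Then

$$\kappa+\sum_{e\in U}\hat\rho_ez_eF_eN_{ef}=\kappa+\sum_{j\ne i}s_jt_j\bar N_{ji}+s_i(\rho^i_f-1)=\hat\rho_f .$$

For $\kappa=0$ this forces $\hat\rho=0$, hence $s=0$, which proves nonsingularity. For $\kappa=1$ it forces $\hat\rho=\rho$. Hence $s\ge0$, and (8) gives $\varphi(p)=\sum_is_it_i$. □

For a single live gene, (8) reads

$$\varphi(q+z\mathbf 1_e)=\frac{zF_e}{1-zM_{ee}}, \tag{9}$$

and the denominator does not vanish within the cube.

LEMMA 2.6. *Let $B_1,B_2$ be disjoint modules of $E_+$, not necessarily coherent, joined by the color $\{b,b'\}$. Let $\bar N$ have zero diagonal and off-diagonal entries $b,b'$. Then $I-\bar N^\top T$ is nonsingular and (7) holds.*

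*Proof.* If $b=b'$, the modules are coherent. Assume that $b\ne b'$, and fix $e\in B_1$. By (2) and genericity, the function $F_f/F_e$ does not depend on the genes of $B_2$ for any $f\in B_1$. Near $q$, we may use $t_1$ as a coordinate in place of $p_e$. In these coordinates, the derivative of $F$ with respect to $p_f$, for $f\in B_1\setminus\{e\}$, is

$$F_f(p)-F_e(p)\,\frac{F_f(p^{B_1})}{F_e(p^{B_1})}=0 .$$

So near $q$, the change on $B_1$ can be replaced by a change of $e$ alone with the same $t_1$, without affecting $F$. The same holds for $B_2$. Lemma 2.5 for two singletons now gives

$$\varphi(p)\,(1-bb't_1t_2)=t_1+t_2+(b+b')t_1t_2. \tag{10}$$

Both sides are rational in $p$ and continuous on the cube, so (10) holds for every $p=p^U$.

It remains to show that $1-bb't_1t_2\ne0$. Identity (10) implies

$$(1+b\varphi(p))(1-bb't_1t_2)=(1+bt_1)(1+bt_2), \tag{11}$$

and likewise with $b$ and $b'$ exchanged. Suppose that $1-bb't_1t_2=0$ at $p$. After exchanging $b$ and $b'$ if necessary, we have $t_1=-1/b$ and $t_2=-1/b'$.

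Since $t_2$ is a nonconstant rational function, arbitrarily small changes on $B_2$ alter it. At the altered genotypes, (11) gives $\varphi=-1/b$. By continuity, $\varphi(p)=-1/b$. Changes on $B_1$ give $\varphi(p)=-1/b'$ in the same way, a contradiction. □

For an $r\times r$ matrix $W$ with zero diagonal, define

$$H(W;u_1,\dots,u_r;u)=\det\big(W-\operatorname{diag}(u_1,\dots,u_r)+u\mathbf 1\mathbf 1^\top\big).$$

This quantity does not change when $W$ is transposed.

COROLLARY 2.1. *Under the hypotheses of Lemma 2.5 or Lemma 2.6, the following hold.*

*(a) On the box, $t^\top s(t)$ is monotone in each coordinate when the others are fixed.*

*(b) If $\varphi(p)$ and all $t_i$ are nonzero, then $u=1/\varphi(p)$ is the unique root of the affine function $u\mapsto H(\bar N;1/t_1,\dots,1/t_r;u)$.*

*Proof.* We have

$$1+t^\top s(t)=\frac{\det(I-\bar N^\top T+\mathbf 1t^\top)}{\det(I-\bar N^\top T)}.$$

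Both determinants are affine in each $t_i$, and the denominator has no zero on the box. This proves (a).

For (b), the matrix $\bar N-T^{-1}$ is nonsingular, and (7) gives $\varphi(p)=-\mathbf 1^\top(\bar N-T^{-1})^{-1}\mathbf 1$. Hence $H=\det(\bar N-T^{-1})\,(1-u\varphi(p))$. □

## 3. Honey-Bees Linkage Search

### 3.1. ALGORITHM DESCRIPTION

Figure 1 outlines HBLS. Each generation maintains a partition of $E_+$ into modules, called *blocks*. For each block $B$, it stores vectors $x_B^-,x_B^+\in\{0,1\}^B$ at which $\varphi(p^B)$ attains $t_B^-$ and $t_B^+$. It also stores the *scores* $u_B^\pm=1/t_B^\pm$, on a scale explained below. The costliest setting is kept because changes in other blocks can reverse the effect of $B$.

```
Honey-Bees Linkage Search (HBLS)

• Initialization: Let the queen π_0 be any deterministic policy.
• Repeat for ℓ = 1, 2, ...:
  – Mating Flight:
      Set K = 1 + 2^(ℓ + 2 + 5⌈log_2 m⌉).
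      Draw the base genotype q uniformly from {1/K, ..., (K-1)/K}^E.
      Find the live genes and the colors of all their pairs.
      Make each live gene a block.
  – Repeat while there are at least two blocks:
      * Block Selection: Among representatives of the blocks, find a
        smallest module S with |S| ≥ 2. Let U be the union of its blocks.
      * Brood Generation: If |S| = 2, form all four recombinations.
        Otherwise, recover the interactions on S up to transposition
        and let the workers form at most four recombinations.
      * Brood Selection: Replace the blocks of S by the block U.
        Store its cheapest and costliest broods and their scores.
  – New Queen:
      Take the cheapest setting of the remaining block, if there is one,
      and set all other genes to 0. Let π_ℓ be the cheaper of this
      deterministic policy and π_(ℓ-1).
```

*Figure 1.* Honey-bees linkage search.

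A generation is abandoned, and the queen retained, if a step is undefined or the resource bounds of Theorem 3.1 would be exceeded. In the next three subsections, we assume that the problem has precision $L\le\ell$ and that $q$ is generic. Put

$$\Lambda=m\lceil\log_2K\rceil=O(m(\ell+\log m)).$$

#### 3.1.1. *Mating Flight*

By (9), the cost is strictly monotone along each live gene through $q$. It is constant along the other genes. Comparing the two ends of each such segment reveals $E_+$, the signs $\sigma_e$ of the numbers $F_e$, and the settings $x_{\{e\}}^\pm$. If no gene is live, every policy is optimal. Otherwise, fix a live gene $o$ as a reference.

Let $\eta=2^{-c_0\Lambda}$, where $c_0$ is a sufficiently large absolute integer constant. The *drones* are the genotypes

$$q_{S,j}=q+j\eta\sum_{e\in S}\sigma_e\mathbf 1_e,\qquad S\subseteq E_+,\quad 1\le|S|\le3,\quad j=1,2.$$

LEMMA 3.1. *The drones lie in the cube and satisfy $0<\varphi(q_{S,1})<\varphi(q_{S,2})$. There are rationals $\alpha>0$ and $\beta$, of bit length $O(\Lambda)$, such that for every drone $p$ the number $\alpha/\varphi(p)+\beta$ can be computed exactly, in polynomial time, with $O(\Lambda)$ comparisons.*

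*Proof.* By Lemma 2.1, the positive numbers $t^+_{\{o\}}$ and $|F_e|$, $e\in E_+$, are at least $2^{-O(\Lambda)}$. The first and second derivatives of $F$ are bounded by $2^{O(\Lambda)}$. For large $c_0$, this gives the first assertion and also $\varphi(q_{S,2})<t^+_{\{o\}}$.

Hence each drone $p$ has a unique $z>0$ with $F(q+\sigma_oz\mathbf 1_o)=F(p)$. By (9),

$$\frac1z=\frac{|F_o|}{\varphi(p)}+\sigma_oM_{oo}.$$

Take $\alpha=|F_o|$ and $\beta=\sigma_oM_{oo}$. By Lemma 2.1, $z$ has bit length $O(\Lambda)$. Bisection along gene $o$ with $O(\Lambda)$ comparisons, followed by continued fraction rounding [13], finds $z$ exactly. □

The algorithm thus measures $u=1/\varphi$ only on the unknown scale $\alpha u+\beta$. This does no harm. Replace every score $u$ by $\alpha u+\beta$, and every off-diagonal interaction $N_{ef}$ by $\alpha N_{ef}-\beta$. Then $H$ is multiplied by $\alpha^r$, while modules and links are unchanged. The same invariance is checked below for the workers' linear programs. We therefore describe all computations as if $\alpha=1$ and $\beta=0$.

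By (9), $1/\varphi(q+z\mathbf 1_e)$ is affine in $1/z$. The two drones of $\{e\}$ determine this function, and hence the scores $u^\pm_{\{e\}}$.

For a pair $ef$ and $j\in\{1,2\}$, let $u_e,u_f,u$ be the values of $1/\varphi$ at $q_{\{e\},j}$, $q_{\{f\},j}$ and $q_{\{e,f\},j}$. Corollary 2.1(b) gives

$$(u+N_{ef})(u+N_{fe})=(u-u_e)(u-u_f).$$

The two choices of $j$ give the monic quadratic on the left at two distinct points. This determines its rational roots, and hence $\chi(ef)$.

#### 3.1.2. *Block Selection and Directions*

Choose one representative from each block. The smallest module containing a given pair of representatives is found by repeatedly adding any representative that is joined to the current set by two different colors. Trying all pairs gives a smallest module $S$ with $r=|S|\ge2$. The union $U$ of its blocks $B_1,\dots,B_r$ is a module of $E_+$. If $r\ge3$, then $S$ is prime by minimality, and its blocks are coherent by Lemma 2.4.

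LEMMA 3.2. *If $r\ge3$, the unordered pair of matrices $\{\bar N,\bar N^\top\}$ can be computed in polynomial time by measuring $O(r^2)$ further drones.*

*Proof.* Let $ef$ and $eg$ be linked. Consider the at most eight zero-diagonal matrices $W$ on $\{e,f,g\}$ that have the known colors. Call $W$ *admissible* if $H(W;u_e,u_f,u_g;u)=0$ for both drones of this triple, where $u_e,u_f,u_g$ come from the corresponding single-gene drones. By Corollary 2.1(b), the true matrix and its transpose are admissible.

We claim that an admissible $W$ is correct on both of $ef,eg$ or reversed on both. Suppose not. By transposing $W$, we may assume that it is correct on $fg$. By symmetry, we may then assume that it is reversed exactly on $ef$. In the determinant, only the two terms belonging to 3-cycles change. The change is, up to sign,

$$(N_{ef}-N_{fe})\big[(u+N_{fg})(u+N_{ge})-(u+N_{eg})(u+N_{gf})\big].$$

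It vanishes at two distinct values of $u$, so the two monic quadratics coincide. Since $N_{ge}\ne N_{eg}$, it follows that $N_{ge}=N_{gf}$ and $N_{eg}=N_{fg}$. Thus $\chi(eg)=\chi(fg)$, contradicting the link.

Hence a direction for $ef$ determines a direction for $eg$. Direct one asymmetric pair arbitrarily, and propagate along a spanning tree of links, which exists by Theorem 2.1. The result is $\bar N$ or $\bar N^\top$. If there is no asymmetric pair, the colors already determine $\bar N$. □

#### 3.1.3. *Brood Generation and Selection*

For $\tau\in\{-,+\}^r$, the *brood* $p^\tau$ equals $x_{B_i}^{\tau_i}$ on each $B_i$ and equals $q$ outside $U$. By Corollary 2.1(a), the $2^r$ broods include a minimizer and a maximizer of $\varphi(p^U)$. If $r=2$, we form all four.

If $r\ge3$, write $u_i^\pm=u_{B_i}^\pm$. For each $W\in\{\bar N,\bar N^\top\}$ and each $\sigma\in\{-1,1\}$, the workers solve the following linear program in $(\xi,w)$:

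$$\begin{aligned}\text{minimize}\quad & w\\ \text{subject to}\quad & \sum_i\xi_i=\sigma,\\ & w+\sum_{j\ne i}W_{ji}\,\xi_j\ \ge\ u_i^{\pm}\,\xi_i\qquad(i=1,\dots,r;\ \text{both signs}).\end{aligned} \tag{12}$$

Then, for $i=1,\dots,r$ in turn, they choose a sign $\tau_i$ such that making inequality $(i,\tau_i)$ an equality leaves the optimal value unchanged. Equalities imposed earlier are kept. The result is the brood $p^\tau$. If there is no optimum, or no suitable sign, this choice of $(W,\sigma)$ is skipped.

On the measured scale, the substitution $w\mapsto\alpha w+\beta\sigma$ multiplies the slack of every inequality by $\alpha$. The procedure is therefore independent of the scale.

LEMMA 3.3. *For $W=\bar N$, the workers produce a brood, and it maximizes $\sigma\varphi(p^U)$ over all genotypes $p$.*

*Proof.* Let $\mathcal P$ be the set of $Y\in\mathbb R^r$ such that $(\xi,w)=(Y,1)$ satisfies the $2r$ inequalities in (12). With $s=\mathbf 1+\bar N^\top Y$, these inequalities say that

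$$t_{B_i}^-s_i\le Y_i\le t_{B_i}^+s_i\qquad(i=1,\dots,r).$$

Equivalently, $s\ge0$ and $Y=Ts$ for some $t$ in the box. Lemma 2.5, including its nonnegativity assertion, now gives

$$\mathcal P=\{Ts(t):t\text{ in the box}\}.$$

In particular, $\mathcal P$ is compact, and $\sum_iY_i$ is the value of $\varphi$ at a corresponding genotype.

Every feasible point of (12) has $w>0$. Otherwise $\mathcal P$ would contain all positive multiples of the nonzero vector $\xi$. The substitution $Y=\xi/w$, as in [6], therefore identifies the feasible points with the points of $\mathcal P$ at which $\sigma\sum_iY_i>0$, and it gives $\sigma\sum_iY_i=1/w$. Such points exist because $t_U^-<0<t_U^+$. Thus (12) maximizes $\sigma\varphi(p^U)$.

A point of $\mathcal P$ makes the inequalities $(1,\tau_1),\dots,(i,\tau_i)$ tight exactly when it equals $Ts(t)$ for some $t$ with $t_j=t_{B_j}^{\tau_j}$ for all $j\le i$. If such a $t$ is optimal, Corollary 2.1(a) lets us move $t_{i+1}$ to an endpoint while preserving optimality. A suitable next sign therefore always exists, and the final brood is optimal. □

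Consequently, the at most four broods formed include a true minimizer and a true maximizer. A constant number of comparisons selects them, and their restrictions to $U$ become $x_U^-$ and $x_U^+$. Their scores are computed by Corollary 2.1(b), for which either $\bar N$ or $\bar N^\top$ may be used.

REMARK 1. The direction matters. Two states in series, followed by an absorbing state, can give $F(p)=\gamma p_1(2p_2-1)$. Here $N_{12}=1/F(q)$ and $N_{21}=0$. The transposed matrix predicts the same costs, but it gives $s_1=(2p_2-1)/(2q_2-1)$. If $q_2>1/2$, its linear program excludes the optimum $(1,0)$. Independent copies of this example give exponentially many matrices that predict the same costs. This is why HBLS resolves the directions one module at a time.

### 3.2. CONVERGENCE ANALYSIS

THEOREM 3.1. *HBLS uses only $n$, $k$, and exact comparisons of randomized policies. With $m=n(k-1)$, generation $\ell$ makes $O(m^3(\ell+\log m))$ comparisons and uses a number of bit operations polynomial in $m$ and $\ell$. The queens are deterministic policies of nonincreasing cost. If the problem has precision $L$, then*

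$$\Pr\{J_\delta^{\pi_\ell}=J_\delta^*\}\ \ge\ 1-2^{-\ell}\qquad\text{for every }\ell\ge L,$$

*regardless of the preceding queen. In particular, the expected time until the queen is optimal is polynomial in $n$, $k$ and $L$.*

*Proof.* Let $\ell\ge L$. By Lemma 2.2 and the choice of $K$, the base genotype is generic with probability at least $1-2^{-\ell}$. Assume that it is.

By Section 3.1.1, the singleton blocks start with the correct settings and scores. By Sections 3.1.2 and 3.1.3, each merger produces a module with the correct settings and scores. After at most $m-1$ mergers, the only block is $E_+$. The other genes do not affect $F$, so $x^-_{E_+}$ extends to a vertex that minimizes $F$ over the cube. Hence $\pi_\ell$ is optimal.

The mating flight measures $O(m^2)$ drones. A merger of $r$ blocks measures $O(r^2)$ more, and the numbers $r-1$ sum to less than $m$. By Lemma 3.1, the total number of comparisons is $O(m^2\Lambda)$.

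Every stored interaction has the form $\alpha N_{ef}-\beta$. Every stored block score has the form $\alpha/\varphi(p)+\beta$, where the coordinates of $p$ are multiples of $1/K$. By Lemma 2.1, these numbers have bit length $O(\Lambda)$, however many mergers have taken place. Thus all $O(m)$ linear programs have polynomial size and are solvable in polynomial time [13], as are the remaining steps.

These resource bounds depend only on $m$ and $\ell$. They can therefore be imposed on every generation without interrupting one in which $\ell\ge L$ and $q$ is generic. Monotonicity follows from the selection of the queen. Finally, the expected time to reach an optimal queen is at most

$$\sum_{\ell\le L}\operatorname{poly}(m,\ell)+\sum_{\ell\ge L}2^{-\ell}\operatorname{poly}(m,\ell+1),$$

which is polynomial in $m$ and $L$. □

REMARK 2. If a bound $\ell\ge L$ is known, it suffices to run generation $\ell$ alone. All costs compared in a successful run have bit length $O(\Lambda)$, so evaluations accurate to $O(\Lambda)$ bits can answer the comparisons. If exact costs are observed, bisection is unnecessary and $O(n^2k^2)$ evaluations suffice, whatever $\gamma$ and $L$ are.

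HBPI was designed for large action spaces. When $\delta$ is positive, the number of comparisons can be made nearly linear in $k$, and the answer can be certified.

COROLLARY 3.1. *Suppose that $\delta(x)>0$ for all $x$ and that the problem has precision $L$, which need not be known. There is an algorithm that accesses the problem only through comparisons and halts with a policy that is optimal at every state. Its expected time is polynomial in $n,k,L$, and its expected number of comparisons is*

$$O(n^2k\log(nk))+\operatorname{poly}(n,L)\log k .$$

*Proof.* Since $\delta$ is positive, changing a deterministic policy $\pi$ to action $a$ at state $x$ lowers $J_\delta$ exactly when $V^\pi$ violates

$$V(x)\le C(x,a)+\gamma\sum_yP(x,a)(y)V(y). \tag{13}$$

If no constraint is violated, $\pi$ is optimal at every state [21]. Testing each queen with at most $nk$ comparisons therefore gives a correct stopping rule for HBLS.

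Now apply Clarkson's iterated reweighting algorithm [8] to the maximization of $\delta^\top V$ subject to (13). Always include the constraints of one fixed deterministic policy. The algorithm takes $O(n\log(nk))$ rounds in expectation. Each round solves a subproblem with $O(n^2)$ constraints and tests all $nk$ constraints for violation.

A subproblem is an SDP problem with $O(n^2)$ actions per state, after repeating actions to equalize their numbers. The unique solution of its linear program is the value function of an optimal policy. HBLS with the stopping rule finds such a policy with $\operatorname{poly}(n,L)$ expected comparisons, and each violation test is one comparison. □

### 3.3. THE NEED FOR RANDOMIZATION AND PRECISION

The familiar combination lock shows that two features of HBLS are unavoidable when only $J_\delta$ is observed and $\delta$ is arbitrary.

THEOREM 3.2. *For all $n,k\ge2$ and $\gamma\in(0,1)$, there is a family of problems with $n$ states and $k$ actions for which the following hold on a uniformly random member.*

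*(a) An algorithm that observes the exact costs $J_\delta$ of $\nu$ deterministic policies outputs an optimal policy with probability at most $(\nu+1)/k^{n-1}$.*

*(b) An algorithm that observes the costs $J_\delta$ of $\nu$ randomized policies, each with an adversarial error of at most $\theta>0$, does so with probability at most $(\nu/\theta+1)/k^{n-1}$.*

*Proof.* Start at state 1, and choose a key $(a_1,\dots,a_{n-1})\in A^{n-1}$. At state $i<n$, action $a_i$ leads to $i+1$, and every other action leads to the absorbing state $n$. The only nonzero cost is $C(n-1,a_{n-1})=-1$. Then

$$J_\delta^\pi=-\gamma^{n-2}\prod_{i<n}\pi(a_i\mid i).$$

For a fixed policy, the products sum to one over all keys. A deterministic policy therefore has nonzero cost for one key, and any policy has $|J_\delta^\pi|>\theta$ for at most $1/\theta$ keys. In (b), let the adversary report zero whenever $|J^\pi_\delta|\le\theta$.

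Fix the algorithm's random choices, and consider the run in which all answers are zero. At most $\nu$ keys in (a), and $\nu/\theta$ keys in (b), cause a departure from this run. Its output is optimal for at most one further key. □

## 4. Conclusion

We have shown that the order of the expected costs of randomized policies is enough to solve every finite discounted SDP problem with rational data in expected polynomial time. An elitist policy search can thus have a polynomial convergence guarantee without a model, without values at individual states, and without a bound on the horizon.

The result assumes exact comparisons, and Theorem 3.2 shows that inverse-polynomial resolution cannot suffice in general. That lower bound uses an initial distribution concentrated on one state. We leave open whether, for positive $\delta$, the scalar costs of deterministic policies alone suffice for a polynomial-time algorithm. We also leave open whether a fixed rule of mutation and selection, without linear programming, can achieve a comparable guarantee.
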